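# Priority Coding over Many Paths: Which Rate Regions Can Blockage Patterns Approximate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel diversity coding protects prioritized data streams against path blockages, and its rates depend on which blockage patterns each priority level must survive. For two levels and three paths, the capacity regions form a short list and linear codes achieve them. This paper determines what the choice of patterns can produce, up to an arbitrarily small error, for $m$ levels and an unrestricted number of equal-capacity paths. When each rate is normalized by the value it can reach alone, the linear rate region and the capacity region are nested, down-closed convex sets between the superposition simplex and the unit cube. It is shown that every such pair of sets is approximated, within a factor $1\pm\epsilon$, by a single choice of patterns. In particular, nonlinear codes can give all $m$ streams nearly their stand-alone rates while linear codes, over any finite field or abelian group, barely improve on time sharing. The worst-case loss of linear coding is therefore exactly a factor of $m$. The constructions use a very large number of paths.

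## I. Introduction

Delay-sensitive traffic often cannot wait for a blocked path to recover, so protection must be built into the transmission. Multilevel diversity coding (MDC) does this by spreading several streams over edge-disjoint paths. Important streams survive severe blockages, and the others are recovered in better conditions.

Dogan, Kadiyala, Shah, Cardone and Fragouli [1] let the designer assign blockage patterns to priority groups and leave some patterns out altogether. For two levels and three paths, they showed that this choice changes the shape of the capacity region. Depending on the groups, the region can be the triangle of superposition coding, the full cut-set region, or a polygon in between. All their schemes are linear.

This raises an inverse question: *which trade-offs can the choice of groups create, and how much of each can linear codes deliver?* We answer it, up to an arbitrarily small error in the normalized rates, for any number $m\ge2$ of levels and an unrestricted number of equal-capacity paths. Our contributions are as follows.

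- We show that the linear rate region and the capacity region can be prescribed separately. Every nested pair of down-closed convex sets between the superposition simplex and the unit cube is approximated by some grouping, and no other pair is (Theorem 1).
- We deduce that the worst-case loss of linear coding, and of superposition coding, is exactly a factor of $m$ (Corollary 1).
- For two levels, we give groupings in which ignoring an arbitrarily small fraction of the patterns of one size nearly doubles the achievable rates, while linear codes gain almost nothing (Corollary 2).

These are worst-case results. The groups are specially designed, the number of paths is enormous, and we make no claim about the probabilities of the groups under independent blockages.

### A. Related Work

Superposition coding is optimal for symmetric MDC [2], [3], but not for asymmetric MDC with three descriptions [4]. Many small systems were solved by computer in [5]. Two-level MDC is equivalent to multicasting nested messages over a combination network [1]. For that problem, the linear schemes of [6] are optimal with up to three public receivers, and the authors knew of no instance on which their block Markov scheme is suboptimal. Corollary 1 gives instances on which every linear scheme loses a factor of nearly two.

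In general networks, linear codes can lose a factor of $11/10$ [7], and abelian group codes are also insufficient [8]. Two nested messages over general networks are as hard as arbitrary demands [9]. With $m$ messages of equal rate, gaps of $m^{1-\epsilon}$ are known against scalar linear codes [10], and of $m^{c}$, for some $c>0$, against vector linear codes over one field [11]. We allow unequal rates and obtain the exact factor $m$, for each $m$ and against all abelian groups. Universality of linear images of the entropy and rank cones themselves is studied in [12].

Our proofs borrow several ideas. The coupling in Lemma 2 comes from work on non-extractable common information [13], [14, Lemma 2]. Lemma 1 is the conditioning argument known as pinning, or correlation rounding [15], [16]. Part 2 of Lemma 3 is a finite analogue of conditional independence in exchangeable arrays [17]. The nonlinear code resembles the long code [18].

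### B. Paper Organization

Section II gives the model, and Section III formulates the problem. Section IV constructs groupings that impose one linear constraint. Section V combines them to prove the main results, and Section VI concludes. The appendices contain the upper bounds and the coding schemes.

## II. System Model and Background

**Notation.** We write $[a:b]=\{a,\dots,b\}$ and $x_+=\max(x,0)$. Logarithms are binary, $h_2$ is the binary entropy function, and $\mathbf 1$ is the all-one vector. Juxtaposition of sets denotes union. A *$\theta$-noisy copy* of a binary word flips each bit independently with probability $\theta$.

**Blockage Patterns.** A source reaches a destination through a set $\mathcal P$ of edge-disjoint paths, each of capacity one. We identify a pattern with its nonempty set of unblocked paths. A *grouping* $\mathcal G=(\mathcal G_1,\dots,\mathcal G_m)$ consists of nonempty families of patterns. Let $\kappa_\ell=\min_{S\in\mathcal G_\ell}|S|$. As in [1], we assume:

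- **A1:** $\kappa_1\le\dots\le\kappa_m$.
- **A2:** No pattern is contained in a pattern of an earlier group.

**Codes.** A code of length $n$ has independent messages $U_1,\dots,U_m$, each uniform on a finite set, with rates $R_\ell=H(U_\ell)/n$. Path $p$ carries $X_p=f_p(U_1,\dots,U_m)$, from an alphabet of size at most $2^n$. For every $S\in\mathcal G_\ell$, the tuple $X_S$ must determine $U_1,\dots,U_\ell$.

We call a code *linear* if all alphabets are finite abelian groups and all $f_p$ are homomorphisms. This includes vector linear codes over finite fields, and time sharing between different fields.

**Polymatroids.** Here a polymatroid is a monotone submodular function $g$ on subsets of $\mathcal P$ with $0\le g(S)\le|S|$. Put
$$g(S|T)=g(ST)-g(T),\qquad I_g(S;S'|T)=g(S|T)-g(S|S'T).$$
The quantity $I_g$ is nonnegative, and it is symmetric and nondecreasing in $S$ and $S'$. We call $g$ *Ingleton* if, for all sets,
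$$I_g(S;S'|T)\le I_g(S;S'|VT)+I_g(S;S'|V'T)+I_g(V;V'|T).\tag{1}$$

Every code defines polymatroids
$$g_\ell(S)=\tfrac1nH(X_S\mid U_1,\dots,U_\ell),\qquad \ell\in[0:m].$$
They satisfy $g_\ell\le g_{\ell-1}$ and
$$g_{\ell-1}(S)-g_\ell(S)=R_\ell\quad\text{for }S\in\mathcal G_\ell.\tag{2}$$

For a linear code, each $g_\ell$ is Ingleton, by the common information argument of [19], which we recall. Conditioning on $U_1,\dots,U_\ell,X_T$ makes the message tuple uniform on a coset of a subgroup $G$, and we may translate this coset to $G$. Let $Z$ be the message tuple modulo the sum of the kernels of $f_S$ and $f_{S'}$ in $G$. Then $Z$ is a function of $X_S$ and also of $X_{S'}$, and $H(Z)=I(X_S;X_{S'})$. Now (1) follows from
$$H(Z)\le H(Z|X_V)+H(Z|X_{V'})+I(X_V;X_{V'})$$
and from $H(Z|X_V)\le I(X_S;X_{S'}|X_V)$, which holds for $V'$ as well.

## III. Problem Formulation

We use the normalized rates $r_\ell=R_\ell/\kappa_\ell$. The *capacity region* $\mathcal R(\mathcal G)$ is the closure of the set of nonnegative vectors dominated by the normalized rates of some code. The *linear rate region* $\mathcal R_{\rm lin}(\mathcal G)$ is defined in the same way from linear codes. Let $\Delta=\{r\ge0:\sum_\ell r_\ell\le1\}$.

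**Definition 1 (Corner).** A *corner* is a closed convex set $\mathcal K$ with $\Delta\subseteq\mathcal K\subseteq[0,1]^m$ such that $0\le r'\le r\in\mathcal K$ implies $r'\in\mathcal K$.

**Proposition 1.** *For every grouping, $\mathcal R_{\rm lin}(\mathcal G)\subseteq\mathcal R(\mathcal G)$, and both sets are corners.*

*Proof.* A smallest pattern of $\mathcal G_\ell$ gives $R_\ell\le\kappa_\ell$. By A1, sending $U_\ell$ alone with a $(|\mathcal P|,\kappa_\ell)$ erasure code achieves the $\ell$-th unit vector. Time sharing preserves linearity and gives convexity. ∎

Thus $\Delta$ is the region of superposition coding, in which each stream has its own erasure code. Our problem is to decide which pairs of corners can be approached by $(\mathcal R_{\rm lin},\mathcal R)$.

To combine codes, we need a common length. We say that $r$ is *attained* if, for all large $n$, there is a code of length $n$ whose messages are strings of $\lfloor n\kappa_\ell r_\ell\rfloor$ bits. It is *linearly attained* if these codes can be taken $\mathbb F_2$-linear. By repetition and padding, it suffices to find one code of the required kind whose normalized rates exceed $r$ in every coordinate.

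## IV. Reduction to Single-Constraint Groupings

A corner is an intersection of half-spaces. We therefore start with the sets
$$\mathcal Q_d=\Big\{r\in[0,1]^m:\sum_\ell d_\ell r_\ell\le q\Big\},\qquad d\in[1:q]^m,$$
where $q$ is a positive integer. For each $d$ we construct two groupings. The *plain* one imposes the constraint on all codes. The *clustered* one imposes it only on linear codes.

**Parameters.** Fix $\eta\in(0,1)$ and put $\delta=\eta/(4m)$. The sequence
$$\theta_0=\tfrac12,\qquad\theta_{b+1}=\theta_b-\theta_b^2/2\tag{3}$$
decreases to zero. Fix a term $\theta$ of it with $4m\theta\le\frac12$ and $h_2(4m\theta)\le\delta$. Let $\kappa_1,\dots,\kappa_m$ be multiples of $q!$ such that
$$q+\sum_{j<\ell}\kappa_j\le\delta\kappa_\ell\quad\text{for all }\ell,\tag{4}$$
and put $k_\ell=\kappa_\ell/d_\ell$.

**Paths.** Let $\mathcal T=\{t\in\mathbb Z_{\ge0}^m:\sum_jt_j\le q-1\}$. There is one path $p$ for each tuple of words in $\{0,1\}^N$ consisting of *keys* $p[t]$, $t\in\mathcal T$, and *tags* $p^{(1)},\dots,p^{(m)}$. For $\ell\in[1:m]$ and $i\in[1:q]$, define
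$$F_{\ell,i}=\{t\in\mathcal T:\ t_\ell<i\le q-t_1-\dots-t_{\ell-1}\}.\tag{5}$$

**Groups.** In the plain grouping, $\mathcal G_\ell$ consists of all sets $S$ of $\kappa_\ell$ paths with the following property.

- **P1:** $S$ splits into parts $S_1,\dots,S_{d_\ell}$ of size $k_\ell$ such that each key $p[t]$ is constant on every part $S_i$ with $t\notin F_{\ell,i}$, and takes pairwise distinct values on the union of the other parts.

In the clustered grouping, we require two more properties.

- **P2:** Permuting the columns of the matrix with rows $p^{(\ell)}$, $p\in S$, produces at least $2^{(1-\delta)N\kappa_\ell}$ distinct matrices.
- **P3:** For each $j>\ell$, the tags $p^{(j)}$, $p\in S$, are pairwise within Hamming distance $2\theta N$.

Appendix B shows that these groups are nonempty for large $N$.

**Proposition 2.** *Fix $m\ge2$, $q$ and $\eta$. There is a function $\psi$ with the following property. Let $\kappa_0=1$, let each $\kappa_\ell$ be a multiple of $q!$ with $\kappa_\ell\ge\psi(\kappa_{\ell-1})$, and let $N$ be large enough. Then (4) holds and, for every $d\in[1:q]^m$:*

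1. *The plain grouping has $\mathcal R\subseteq(1+\eta)\mathcal Q_d$, and the clustered grouping has $\mathcal R_{\rm lin}\subseteq(1+\eta)\mathcal Q_d$.*
2. *In both groupings, every point of $(1-\eta)\mathcal Q_d$ is linearly attained.*
3. *In the clustered grouping, every point of $[0,1-\eta]^m$ is attained.*

*Proof.* Taking $\psi(\kappa)\ge(q+m\kappa)/\delta$ ensures (4). Part 1 is proved in Appendices A and B, which impose one further lower bound on $\psi$. Parts 2 and 3 are proved in Appendix C. ∎

*Example 1.* Let $m=3$, $q=2$ and $d=(1,1,1)$, so that the constraint is $r_1+r_2+r_3\le2$. View the keys $p[100]$ and $p[010]$ as the row and column of a path. A pattern of $\mathcal G_1$ lies in one row, a pattern of $\mathcal G_2$ lies in one column, and a pattern of $\mathcal G_3$ repeats no row or column. If the code symbol of $U_3$ depends only on the row, it barely interferes at level 1. If it depends only on the column, it barely interferes at level 2. In the plain grouping, no code can do both. ∎

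*Example 2.* Let $m=2$ and $q=1$ in the clustered grouping. Let $U_2$ select a sequence of permutations of $[1:N]$, and let each path contribute its own second tag, permuted in each of these ways. The paths of a pattern in $\mathcal G_1$ then contribute nearly equal words, which leaves almost all their capacity for $U_1$. The paths of a pattern in $\mathcal G_2$ contribute nearly independent words, which reveal $U_2$. Part 1 says that no linear code can imitate this. ∎

## V. Rate Regions for an Unrestricted Number of Paths

We now show that Proposition 1 contains the only restrictions that survive approximation.

**Theorem 1.** *Let $m\ge2$ and $\epsilon\in(0,1)$, and let $\mathcal L\subseteq\mathcal K$ be corners. There is a grouping $\mathcal G$, on finitely many paths and satisfying A1 and A2, such that*
$$(1-\epsilon)\mathcal L\subseteq\mathcal R_{\rm lin}(\mathcal G)\subseteq(1+\epsilon)\mathcal L,\qquad(1-\epsilon)\mathcal K\subseteq\mathcal R(\mathcal G)\subseteq(1+\epsilon)\mathcal K.$$
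*The first inclusion is achieved by binary linear codes. Conversely, every limit of pairs $(\mathcal R_{\rm lin},\mathcal R)$ in the Hausdorff metric is a nested pair of corners.*

*Proof.* The converse follows from Proposition 1, since limits of nested corners are nested corners.

For the construction, take $q\ge2m/\epsilon$ and $\eta=\epsilon/2$. Let
$$\mathcal W(\mathcal K)=\{w\ge0:w\cdot r\le1\text{ for all }r\in\mathcal K\}.$$
Since $\mathcal K$ is a corner, $\mathcal W(\mathcal K)\subseteq[0,1]^m$, and these inequalities define $\mathcal K$ within the nonnegative orthant.

Round each $w\in\mathcal W(\mathcal K)$ to $d_\ell=\max\{1,\lceil qw_\ell\rceil\}$. Let $\mathsf D(\mathcal K)\subseteq[1:q]^m$ be the resulting finite set, and put $\mathcal K'=\bigcap_{d\in\mathsf D(\mathcal K)}\mathcal Q_d$. Since $w_\ell\le d_\ell/q\le w_\ell+1/q$, we have
$$(1-\epsilon/2)\mathcal K\subseteq\mathcal K'\subseteq\mathcal K.\tag{6}$$
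Define $\mathsf D(\mathcal L)$ and $\mathcal L'$ in the same way, so that (6) also holds for $\mathcal L$. Note that $\mathsf D(\mathcal K)\subseteq\mathsf D(\mathcal L)$.

Choose $\kappa_1,\dots,\kappa_m$ and $N$ as in Proposition 2. On disjoint sets of paths, place a plain grouping for each $d\in\mathsf D(\mathcal K)$ and a clustered grouping for each $d\in\mathsf D(\mathcal L)$. Let $\mathcal G_\ell$ be the union of their $\ell$-th groups. All patterns of $\mathcal G_\ell$ have size $\kappa_\ell$, and these sizes increase strictly, so A1 and A2 hold.

A code for $\mathcal G$ restricts to a code for each component. Part 1 of Proposition 2 therefore gives $\mathcal R\subseteq(1+\eta)\mathcal K'$ and $\mathcal R_{\rm lin}\subseteq(1+\eta)\mathcal L'$.

In the other direction, a vector attained in every component is attained in $\mathcal G$, by encoding the same messages in each. This operation preserves binary linearity. By part 2, every point of $(1-\eta)\mathcal L'$ is linearly attained in every component. Every point of $(1-\eta)\mathcal K'$ is attained in the plain components by part 2, and in the clustered ones by part 3. The theorem follows from (6) and $(1-\epsilon/2)^2\ge1-\epsilon$. ∎

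**Corollary 1.** *Every grouping with $m$ levels satisfies $\mathcal R\subseteq m\Delta\subseteq m\mathcal R_{\rm lin}$. For every $c<m$, some grouping has $\mathcal R\not\subseteq c\,\mathcal R_{\rm lin}$.*

*Proof.* The first claim follows from Proposition 1. For the second, apply Theorem 1 with $\mathcal L=\Delta$ and $\mathcal K=[0,1]^m$. Then $\mathcal R\subseteq c\,\mathcal R_{\rm lin}$ forces $c\ge m(1-\epsilon)/(1+\epsilon)$. ∎

**Remark 1.** Consider any acyclic network with $m$ independent messages, each generated at one node. Time sharing among linear multicast codes [20] achieves $1/m$ times every achievable rate vector. A grouping is such a network, by the construction in [1, Sec. IV]. Hence $m$ is also the exact worst-case factor between linear and nonlinear rate regions over all these networks.

We next return to the idea in [1] of ignoring rare patterns.

**Corollary 2.** *Let $m=2$ and $\epsilon\in(0,1)$. There is a grouping in which $\mathcal G_2$ consists of at least a fraction $1-\epsilon$ of all patterns with $\kappa_2$ unblocked paths, and:*

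1. *The pair $(r_1,r_2)=(1-\epsilon,1-\epsilon)$ is achievable.*
2. *Every linear code has $r_1+r_2\le1+\epsilon$.*
3. *If the missing patterns of size $\kappa_2$ are added to $\mathcal G_2$, the capacity region becomes exactly $\Delta$.*

*Proof.* Take the clustered grouping with $q=1$ and $\eta=\epsilon$, and choose $\kappa_2$ divisible by $\kappa_1$. Parts 1 and 2 follow from Proposition 2.

The random pattern $A_2$ of Appendix B now consists of $\kappa_2$ independent uniform paths. It lies in $\mathcal G_2$ with probability tending to one as $N\to\infty$, which gives the stated fraction.

For large $N$, with positive probability, $\kappa_2/\kappa_1$ independent copies of $A_1$ are pairwise disjoint members of $\mathcal G_1$. Once their union $B$ belongs to $\mathcal G_2$, equation (2) and subadditivity give
$$R_2\le g_1(B)\le\frac{\kappa_2}{\kappa_1}(\kappa_1-R_1).$$
This is $r_1+r_2\le1$. The last step is the argument for Case 1 of [1, Theorem 1], with clusters in place of single paths. ∎

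**Remark 2.** The upper bounds use decodability only through (2) and $R_\ell\le\kappa_\ell$. By Fano's inequality, they also hold for vanishing error probability.

## VI. Conclusions and Future Work

With enough paths, the choice of blockage patterns can approximate any trade-off allowed by convexity and the elementary bounds. It can do so separately for linear and for general codes.

Our constructions need widely separated values of $\kappa_\ell$ and a very large word length $N$. We do not know how many paths are needed for a nonlinear gain close to $m$. It also remains open which pairs of regions occur when the ratios $\kappa_{\ell+1}/\kappa_\ell$ are bounded.

## Appendix A: Ingleton Polymatroids on the Noisy Hypercube

Throughout, $g$ is a fixed polymatroid, and expectations are over random sets of paths.

**Lemma 1.** *Let $S,S'$ be independent random sets with $|S'|\le D$. Let $V$ be the union of $J$ further independent copies of $S$, where $J$ is independent and uniform on $[0:\nu-1]$. Then, for every fixed set $T$,*
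$$\mathbb E\,I_g(S;S'|VT)\le D/\nu.$$

*Proof.* Let $S_1,S_2,\dots$ be the copies, and put $\alpha_j=\mathbb E\,g(S'|S_1\cdots S_jT)\in[0,D]$. Given $J=j$, the expectation equals $\alpha_j-\alpha_{j+1}$. The average over $j$ telescopes. ∎

A *$D$-kernel* $\mu$ assigns to each $x\in\{0,1\}^N$ a distribution $\mu_x$ on sets of at most $D$ paths. Let $x$ be uniform and let $y$ be a $\theta_b$-noisy copy of $x$. Draw $S\sim\mu_x$ and $S'\sim\mu_y$ independently given $(x,y)$, and define
$$\Phi_b(\mu,T)=\mathbb E\,I_g(S;S'|T).$$

**Lemma 2.** *For all $b$, $D$ and $\gamma>0$, there is a number $M$ with the following property. For every $N$, every Ingleton polymatroid $g$ and every $D$-kernel $\mu$, some fixed set $T$ with $|T|\le M$ satisfies $\Phi_b(\mu,T)\le\gamma$.*

*Proof.* We use induction on $b$. Put $\nu=\lceil4D/\gamma\rceil$. For $b=0$, the sets $S,S'$ are independent. Apply Lemma 1 with empty $T$, and take for $T$ a realization of $V$ that is no worse than the average. Its size is at most $D\nu$.

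For the step from $b$ to $b+1$, write $\beta=\theta_b$. Let $v$ be uniform and let $v'$ be a $\beta$-noisy copy of $v$. Generate $(x,y)$ independently in each position:

- Where $v$ and $v'$ agree, both $x$ and $y$ take their common value.
- Where they differ, the pair of bits is $00$ or $11$ with probability $\beta/4$ each, and $01$ or $10$ with probability $1/2-\beta/4$ each.

Given $v$, in each position both bits differ from that of $v$ with probability $(\beta/2)^2$. A specified one of them alone differs with probability $(\beta/2)(1-\beta/2)$. Hence $x$ and $y$ are independent $(\beta/2)$-noisy copies of $v$. By symmetry, the same is true given $v'$. In particular, $x$ is uniform and $y$ is a $\theta_{b+1}$-noisy copy of $x$.

Let $\bar\mu_v$ be the average of $\mu_x$ over $(\beta/2)$-noisy copies $x$ of $v$. Let $\mu'_v$ be the law of the union of $J$ independent draws from $\bar\mu_v$, with $J$ uniform on $[0:\nu-1]$. Then $\mu'$ is a $D\nu$-kernel. By induction, $\Phi_b(\mu',T)\le\gamma/2$ for some $T$ whose size is bounded in terms of $b,D,\gamma$ alone.

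Given $(x,y,v,v')$, draw independently $S\sim\mu_x$, $S'\sim\mu_y$, $V\sim\mu'_v$ and $V'\sim\mu'_{v'}$. Given $v$ alone, the triple $(S,S',V)$ satisfies the hypotheses of Lemma 1. So does $(S,S',V')$ given $v'$ alone. Taking expectations in (1) gives
$$\Phi_{b+1}(\mu,T)\le\frac D\nu+\frac D\nu+\Phi_b(\mu',T)\le\gamma.$$
This completes the induction. ∎

## Appendix B: Proof of the Upper Bounds in Proposition 2

**Samples.** Let $z$ be a uniformly random path. For $F\subseteq\mathcal T$ and $s\in[1:m]$, a *sample of type $(F,s)$* is a random path $a$ such that:

- $a[t]=z[t]$ for $t\notin F$;
- $a^{(j)}$ is a $\theta$-noisy copy of $z^{(j)}$ for $j>s$;
- all other keys and tags are independent and uniform.

Unless stated otherwise, samples are drawn independently given the same $z$. The *seed* of type $(F,s)$ is the part of $z$ used in the first two items.

We will use the following observation. If $F'\subseteq F$, then a sample of type $(F',s)$, conditioned on the seed of type $(F,s)$, is distributed as a sample of type $(F,s)$. Under this conditioning it is also independent of the samples of type $(F,s)$. The reason is that the additional copied keys are uniform and are not used by those samples.

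For samples $a,a_1,a_2,\dots$ of type $(F,s)$, define
$$\phi_k(F,s)=\tfrac1k\,\mathbb E\,g(\{a_1,\dots,a_k\})\in[0,1].$$
The chain rule and submodularity give
$$\phi_k(F,s)\ge\mathbb E\,g(a\,|\,a_1,\dots,a_k).\tag{7}$$
If $T$ is a random set of at most $M$ paths that is independent of $a$ given the seed, then
$$\phi_{k'}(F,s)\le\mathbb E\,g(a|T)+M/k'.\tag{8}$$
To see this, draw $a_1,\dots,a_{k'}$ independently of $T$ given the seed, and use $g(\{a_1,\dots,a_{k'}\})\le g(T)+\sum_ig(a_i|T)$.

**Comparing Types.** For lists of types, write $\Xi\succeq\Xi'$ if, for all $k$ and $\gamma>0$, there is a threshold, independent of $N$ and $g$, beyond which every $k'$ satisfies
$$\sum_{\Xi'}\phi_{k'}\le\sum_\Xi\phi_k+\gamma.$$
This relation is transitive and is preserved when lists are concatenated.

**Lemma 3.** *Parts 1 and 2 below hold over all polymatroids. Part 3 holds over Ingleton polymatroids.*

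1. *If $F'\subseteq F$, then $(F,s)\succeq(F',s)$.*
2. *$\big((F,s),(F',s)\big)\succeq\big((F\cup F',s),(F\cap F',s)\big)$.*
3. *If $s<m$, then $(F,s)\succeq(F,s+1)$.*

*Proof.* 1) Let $a$ have type $(F',s)$, and let $T$ consist of $k$ samples of type $(F,s)$. By the observation, (7) and (8),
$$\phi_{k'}(F',s)\le\phi_k(F,s)+k/k'.\tag{9}$$

2) Let $a$ have type $(F\cap F',s)$. Let $S$ and $S'$ consist of $k$ samples of types $(F,s)$ and $(F',s)$, respectively. Let $\xi$ be the seed of type $(F\cup F',s)$.

Given $\xi$, the sets $S$ and $S'$ are independent, because they use disjoint sets of the remaining keys of $z$. Given $\xi$, construct $V$ from fresh copies of $S$ as in Lemma 1. Then
$$\begin{aligned}\phi_k(F,s)+\phi_k(F',s)&\overset{(a)}{\ge}\mathbb E\big[g(a|SV)+g(a|S'V)\big]\\&\overset{(b)}{\ge}\mathbb E\big[g(a|V)+g(a|SS'V)-I_g(S;S'|V)\big]\\&\overset{(c)}{\ge}\phi_{k'}(F\cup F',s)+\phi_{k'}(F\cap F',s)-\frac{k(2\nu+2)}{k'}-\frac k\nu.\end{aligned}$$
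The steps are justified as follows.

- (a) uses the observation, (7) and submodularity.
- (b) uses $g(aSV)+g(aS'V)\ge g(aV)+g(aSS'V)$.
- (c) uses Lemma 1 and two applications of (8). The set $V$ is independent of $a$ given $\xi$, and $SS'V$ is independent of $a$ given the seed of type $(F\cap F',s)$.

Choose $\nu$ large, and then $k'$ large.

3) Condition on the seed $\xi$ of type $(F,s+1)$. Let $W(x)$ be the law of a sample of this type with its tag $s+1$ overwritten by $x$. Samples $a_1,\dots,a_k$ of type $(F,s)$ are obtained by taking independent $\theta$-noisy copies $x_i$ of the uniform word $c=z^{(s+1)}$ and drawing $a_i\sim W(x_i)$. Each $a_i$, taken alone, is distributed as a sample $a$ of type $(F,s+1)$.

Define a $k$-kernel as follows. A draw from $\mu_x$ consists of one draw from $W(x)$, together with one draw from $W(x')$ for each of $k-1$ independent $\theta$-noisy copies $x'$ of $x$. Since $\theta=\theta_b$ for some $b$, Lemma 2 gives a set $T=T(\xi)$ of size at most $M=M(b,k,\gamma/2)$ with $\Phi_b(\mu,T)\le\gamma/2$.

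Given $(x_i,c)$, the sets $\{a_i\}$ and $\{a_1,\dots,a_{i-1}\}$ extend to independent draws from $\mu_{x_i}$ and $\mu_c$. Monotonicity of $I_g$ therefore gives
$$\mathbb E\,I_g(a_i;a_1,\dots,a_{i-1}|T)\le\gamma/2.$$
Average over $\xi$, and apply the chain rule and (8):
$$\begin{aligned}\phi_k(F,s)&\ge\frac1k\sum_{i=1}^k\mathbb E\,g(a_i\,|\,a_1,\dots,a_{i-1},T)\\&\ge\mathbb E\,g(a|T)-\frac\gamma2\ \ge\ \phi_{k'}(F,s+1)-\frac M{k'}-\frac\gamma2.\end{aligned}$$
This proves part 3. ∎

**Comparing Consecutive Levels.** Put $s_\ell=m$ for the plain grouping and $s_\ell=\ell$ for the clustered one. Let $\Xi_\ell$ be the list of types $(F_{\ell,i},s_\ell)$, $i\in[1:q]$. We claim that, for $\ell<m$,
$$\Xi_\ell\succeq\Xi_{\ell+1}.\tag{10}$$
The claim is over all polymatroids in the plain case, and over Ingleton polymatroids in the clustered case.

Replacing $(F,F')$ by $(F\cup F',F\cap F')$ sorts the two membership bits of every $t\in\mathcal T$. Apply parts 1 and 2 of Lemma 3 along the comparisons of a bubble sort. The $i$-th resulting set consists of those $t$ that lie in at least $i$ of $F_{\ell,1},\dots,F_{\ell,q}$.

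By (5), each $t$ lies in exactly $q-t_1-\dots-t_\ell$ of these sets. Hence the $i$-th resulting set contains $F_{\ell+1,i}$. Part 1, followed by part 3 in the clustered case, proves (10).

Now put $k'_\ell=\lceil q\kappa_\ell/\delta\rceil$. Choose $\psi$ so large that $k_{\ell+1}\ge\kappa_{\ell+1}/q$ exceeds the threshold of (10) for $k=k'_\ell$ and $\gamma=\delta$, in both groupings. This choice does not depend on $d$ or $N$.

**Random Patterns.** Let $A_\ell$ consist of $k_\ell$ samples of type $(F_{\ell,i},s_\ell)$ for each $i\in[1:d_\ell]$. As $N\to\infty$, we have $\Pr(A_\ell\in\mathcal G_\ell)\to1$, for the following reasons.

- The first tags, and the keys that are not copied, are independent and uniform. With probability tending to one, the paths are therefore distinct and P1 holds.
- The matrix in P2 is uniform, and column permutations have at most $(N+1)^{2^{\kappa_\ell}}$ orbits. So P2 fails with probability at most $(N+1)^{2^{\kappa_\ell}}2^{-\delta N\kappa_\ell}$.
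- In the clustered case, two tags in P3 differ in each position independently with probability $2\theta(1-\theta)<2\theta$. The law of large numbers gives P3.

Take $N$ so large that $\Pr(A_\ell\in\mathcal G_\ell)\ge1-\delta$ for every $\ell$.

**The Bound.** Consider any code for the plain grouping, or any linear code for the clustered grouping. Write $\phi^{\ell}$ for $\phi$ computed with $g_\ell$. Then
$$\begin{aligned}k_\ell\sum_{i\le d_\ell}\phi^{\ell-1}_{k_\ell}(F_{\ell,i},s_\ell)&\overset{(a)}{\ge}\mathbb E\,g_{\ell-1}(A_\ell)\\&\overset{(b)}{\ge}(1-\delta)R_\ell+\mathbb E\,g_\ell(A_\ell)\\&\overset{(c)}{\ge}(1-\delta)R_\ell+k_\ell\sum_{i\le d_\ell}\Big(\phi^{\ell}_{k'_\ell}(F_{\ell,i},s_\ell)-\frac\delta q\Big).\end{aligned}$$
Here (a) is subadditivity, and (b) uses (2) and $g_{\ell-1}\ge g_\ell$. Step (c) is the chain rule with (8): each sample is independent of all the others given its own seed, and $\kappa_\ell/k'_\ell\le\delta/q$.

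For $i>d_\ell$, the inequality $g_{\ell-1}\ge g_\ell$ and (9) give
$$\phi^{\ell-1}_{k_\ell}(F_{\ell,i},s_\ell)\ge\phi^{\ell}_{k'_\ell}(F_{\ell,i},s_\ell)-\delta/q.$$

Define $\Lambda_\ell=\sum_{\Xi_\ell}\phi^{\ell-1}_{k_\ell}$ and $\Lambda_{m+1}=0$. Since $R_\ell/k_\ell=d_\ell r_\ell$, the last two displays yield
$$\Lambda_\ell\ge(1-\delta)d_\ell r_\ell+\sum_{\Xi_\ell}\phi^{\ell}_{k'_\ell}-\delta\ge(1-\delta)d_\ell r_\ell+\Lambda_{\ell+1}-2\delta.$$
The second inequality is (10) applied to $g_\ell$, and it is trivial for $\ell=m$. Summing over $\ell$ and using $\Lambda_1\le q$, we obtain
$$\sum_\ell d_\ell r_\ell\le\frac{q+2m\delta}{1-\delta}\le(1+\eta)q.$$
Together with $r_\ell\le1$, this proves part 1. ∎

## Appendix C: Achievability in Proposition 2

**Linear Codes.** We first send auxiliary messages $W_1,\dots,W_m$, requiring the patterns of $\mathcal G_\ell$ to decode only $W_\ell$. Let $e$ be an integer vector with $0\le e_\ell\le d_\ell$ and $\sum_\ell e_\ell\le q$. Put
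$$\rho_\ell=\Big(e_\ell k_\ell-q-\sum_{j<\ell}\kappa_j\Big)_+.$$
By (4), $\rho_\ell/\kappa_\ell\ge e_\ell/d_\ell-\delta$.

Call $\ell$ *active* if $\rho_\ell>0$. For active $\ell$ we have $e_\ell\ge1$, so $t^\ell=(e_1,\dots,e_{\ell-1},0,\dots,0)$ belongs to $\mathcal T$.

Let $\mathbb F=\mathbb F_{2^n}$ and $W_\ell\in\mathbb F^{\rho_\ell}$. For each active $\ell$ and each $x\in\{0,1\}^N$, choose an independent uniform linear functional $\lambda_{\ell,x}$ on $\mathbb F^{\rho_\ell}$. Send
$$X_p=\sum_{\ell\text{ active}}\lambda_{\ell,\,p[t^\ell]}(W_\ell).$$

Fix an active $\ell$ and a pattern $S\in\mathcal G_\ell$, and consider the $e_\ell k_\ell$ paths in $S_1\cdots S_{e_\ell}$. For $i\le e_\ell$, definition (5) gives $t^\ell\in F_{\ell,i}$, and $t^j\notin F_{\ell,i}$ for every active $j>\ell$. By P1, on these paths:

- the $\ell$-th term is a uniformly random matrix applied to $W_\ell$;
- the later terms are constant on each part, so they lie in a space of dimension $e_\ell\le q$;
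- the earlier terms lie in a space of dimension at most $\sum_{j<\ell}\kappa_j$.

The matrix is independent of these two spaces. Its $\rho_\ell$ columns are therefore linearly independent modulo their sum, except with probability at most $\rho_\ell/|\mathbb F|$. In that event $W_\ell$ is decodable. For large $n$, a union bound gives one code that works for all patterns.

In the coordinates $d_\ell r_\ell$, the polytope $\mathcal Q_d$ has integer vertices. It is thus the convex hull of the vectors $(e_\ell/d_\ell)_\ell$ considered above. Given $r\in\mathcal Q_d$, put
$$r'=(1-\eta)r+\eta\mathbf 1/m=(1-\eta)r+4\delta\mathbf 1\in\mathcal Q_d.$$
Time sharing gives a binary linear code in which $W_\ell$ has normalized rate at least $r'_\ell-2\delta$.

Finally, let $W_\ell$ be the tuple $(U_1,\dots,U_\ell)$, padded with zeros. The code decodes every tuple of auxiliary messages, so this dependence is harmless. By (4), the earlier messages use at most $\delta\kappa_\ell$ of the rate of $W_\ell$. Each $U_\ell$ can therefore have normalized rate arbitrarily close to $(1-\eta)r_\ell+\delta$. This proves part 2.

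**Nonlinear Codes.** Consider the clustered grouping, and let $n=N\tau$. For a tuple $\pi$ of $\tau$ permutations of $[1:N]$, let $\pi(x)\in\{0,1\}^n$ be the concatenation of the $\tau$ permuted versions of $x$. This map multiplies Hamming distances by $\tau$.

Give $U_\ell$ a length of $\lfloor n(1-\eta+\delta)\kappa_\ell\rfloor$ bits. By (4) and $\eta\ge8\delta$, there are at most $2^{(1-6\delta)n\kappa_\ell}$ message prefixes $u_{1:\ell}=(u_1,\dots,u_\ell)$. We will assign a tuple $\pi_{u_{1:\ell}}$ to each prefix, and set
$$Y_p(u_{1:\ell})=\bigoplus_{j\le\ell}\pi_{u_{1:j}}\big(p^{(j)}\big),\qquad X_p=Y_p(u_{1:m}).$$

For $S\in\mathcal G_\ell$, let $\mathcal Z_S$ be the set of arrays in $(\{0,1\}^n)^S$ whose rows are pairwise within distance $4m\theta n$. Choosing one row and then the others gives
$$|\mathcal Z_S|\le2^{n+n\kappa_\ell h_2(4m\theta)}\le2^{2\delta n\kappa_\ell},$$
where we used $\delta\kappa_\ell\ge1$. We require that
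$$Y_S(u_{1:\ell})\oplus Y_S(u'_{1:\ell})\notin\mathcal Z_S\quad\text{for all }S\in\mathcal G_\ell\text{ and }u_{1:\ell}\ne u'_{1:\ell}.\tag{11}$$

Assign the tuples greedily, level by level. Suppose that the tuple for the next prefix $u_{1:\ell}$ is chosen uniformly at random. By P2, the array $Y_S(u_{1:\ell})$ is then uniform on a set of size at least $2^{(1-\delta)n\kappa_\ell}$. The probability of violating (11), for some pattern and some previously treated prefix, is at most
$$|\mathcal G_\ell|\,2^{(1-6\delta)n\kappa_\ell}\,2^{2\delta n\kappa_\ell}\,2^{-(1-\delta)n\kappa_\ell}=|\mathcal G_\ell|\,2^{-3\delta n\kappa_\ell}.$$
Since $N$ is fixed, this is less than one for large $\tau$. A valid choice therefore always exists.

Suppose now that two message tuples $u,u'$ produce the same $X_S$ for some $S\in\mathcal G_\ell$. Then $Y_S(u_{1:\ell})\oplus Y_S(u'_{1:\ell})$ is the sum of $2(m-\ell)$ arrays contributed by later levels. By P3, each of these arrays has rows pairwise within distance $2\theta n$. Their sum thus lies in $\mathcal Z_S$, and (11) forces $u_{1:\ell}=u'_{1:\ell}$.

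The code has zero error, and for large $\tau$ all its normalized rates exceed $1-\eta$. This proves part 3. ∎
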